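# The Factor Two in Self Regenerative Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Summary

As its tuning constant grows, the variance per proposal of the self-regenerative (SR) sampler decreases to twice that of importance sampling. This article asks whether another Markov chain could make better use of the same independent proposals. We allow each step to draw a data-dependent number of proposals, of finite mean, and to move to any one of them. If the chain is reversible, or satisfies a weaker balance condition, its variance for every square integrable function is at least $2\zeta/(1+\zeta)$ times that of importance sampling, where $\zeta$ is the integrated autocorrelation time. Hence no such chain lowers the autocorrelation time of the SR by more than 2 at equal cost. When the weights are bounded away from zero, a variant of the SR attains the bound for all functions at once. For arbitrary non-reversible chains the sharp constant is 1 in place of 2. For atomless proposals, and under a mixing condition, the sharp constant for the worst function is $1+1/r$ when the sampler has $r$ internal states.

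**Key Words:** Asymptotic variance; Importance sampling; Independence sampler; Non-reversible Markov chain; Peskun ordering; Regeneration.

## 1 Introduction

Independent draws from a proposal distribution $\psi$ can be used to integrate against a target $\pi$ in two ways. Importance sampling attaches the weight $w=d\pi/d\psi$ to each draw. Markov chain Monte Carlo (MCMC) discards some draws and repeats others, so that the output is an unweighted chain with stationary distribution $\pi$.

The SR algorithm of Sahu and Zhigljavsky (2003) repeats each draw $z$ a geometric number of times with mean $\kappa w(z)$. Their Theorem 5 gives its asymptotic variance per proposal as

$$
\sigma_f^2/\kappa+2v(f),\qquad v(f)=\int \tilde f^2\,w\,d\pi, \tag{1}
$$

where $\tilde f=f-\pi(f)$ and $\sigma_f^2=\pi(\tilde f^2)$. Here $v(f)$ is the asymptotic variance of self-normalized importance sampling.

We ask whether the factor 2 in (1) belongs to this algorithm or to the problem. A competing chain has a good deal of freedom. It could inspect many proposals before moving, choose among them antithetically, and spend its proposals at the states where they help most. It could also be designed for one known integrand.

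We show that none of this removes the factor if the chain is reversible. The same is true for a larger class, which we call *balanced*. This class contains every rule, reversible or not, that uses a fixed number of proposals and is valid without knowledge of $\psi$. We then find the sharp constants when balance is dropped and when the sampler has a finite memory.

The closest earlier results concern particular families of chains. Gåsemyr (2002) generalized the SR and found more efficient members of the enlarged family. Deligiannidis and Lee (2018, Corollary 2 and Proposition 2) proved our main inequality for the Metropolis–Hastings independence sampler (MHIS). Peskun (1973) and Tierney (1998) showed that Metropolis–Hastings is the best reversible rule with one proposal per step. Pozza and Zanella (2024) showed that a reversible rule with $k$ proposals per step gains at most a factor $k$ over it. Together these results give our bound for reversible chains with a *fixed* number of proposals. Bertholom *et al.* (2026) compare several such schemes with each other.

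That route through the MHIS is closed once the number of proposals is random, since the SR itself can beat the MHIS by an arbitrarily large factor (Section 5.1). To our knowledge, neither the optimum over stopping rules nor its extension beyond reversibility has been obtained before.

Section 2 defines the samplers, and Section 3 gives the lower bound and the optimality of the SR. Section 4 treats unbalanced chains and memory. Two examples are worked out in Section 5, and Section 6 says what remains open. The proofs are collected in the Appendix.

## 2 Samplers Driven by Independent Proposals

### 2.1 Description

Let $\pi$ and $\psi$ be probability measures on a standard Borel space $\mathbb E$, with $\pi(dx)=w(x)\psi(dx)$. One step from the current point $X_0$ is made as follows.

**Algorithm 1:**

STEP I: Generate $U\sim\text{Uniform}(0,1)$, which supplies all internal randomization.

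STEP II: Generate independent $Z_1,Z_2,\ldots\sim\psi$ up to a stopping time $\tau\ge0$. The event $\{\tau=n\}$ is determined by $X_0,U,Z_1,\ldots,Z_n$.

STEP III: Using the values seen, choose $X_1\in\{X_0,Z_1,\ldots,Z_\tau\}$.

The step is repeated with fresh random variables. The stopping and selection rules may depend on $\pi$, $\psi$ and the integrand. We call the chain a *sampler* if $\pi$ is invariant and

$$
\frac1\kappa=\int t\,d\pi\in(0,\infty),\qquad\text{where } t(x)=E(\tau\mid X_0=x). \tag{2}
$$

Thus $\kappa$ is the number of steps per proposal, as it is for the SR. All chains are started in stationarity.

### 2.2 Efficiency

For non-constant $f\in L^2(\pi)$ put

$$
\Sigma(f)=\liminf_{M\to\infty}\frac1M\operatorname{Var}\sum_{m=1}^M f(X_m),\qquad
\zeta(f)=\frac{\Sigma(f)}{\sigma_f^2},\qquad V(f)=\frac{\Sigma(f)}{\kappa}.
$$

These are the variance per step, the integrated autocorrelation time and the variance per proposal. When $v(f)<\infty$ we also write

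$$
R(f)=\frac{V(f)+\sigma_f^2/\kappa}{v(f)}. \tag{3}
$$

Since $V/v=R\,\zeta/(1+\zeta)$, the quantity $R$ is the loss relative to importance sampling, up to a correction that vanishes when $\zeta$ is large.

### 2.3 Balance

A *pool* is a random finite set $C$, defined jointly with one step, such that

$$
\{X_0,X_1\}\subset C\subset\{X_0,Z_1,\ldots,Z_\tau\}.
$$

We call a sampler *balanced* if, for some pool, $(C,X_0)$ and $(C,X_1)$ have the same distribution.

Every reversible sampler is balanced, with $C=\{X_0,X_1\}$. This covers the SR, the MHIS, rejection sampling, multiple-try and delayed rejection schemes, and slice sampling carried out by rejection from $\psi$.

Larger pools allow non-reversible moves. For example, one may treat the current point and $k$ proposals symmetrically, as Tjelmeland (2004) does, and move among them by a non-reversible weight-preserving rule such as that of Suwa and Todo (2010).

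Balance is in fact forced on a natural class of rules. Fix a non-normalized weight function $\tilde w$, and consider a rule that may use $\tilde w$ but is not told the proposal distribution. By *capping the rule at $n$* we mean setting $X_1=X_0$ whenever $\tau>n$.

**Proposition 1** *Suppose that, for every $n$ and every finitely supported $\psi'$ with $\psi'(\tilde w)>0$, the rule capped at $n$ and fed with proposals from $\psi'$ preserves the distribution proportional to $\tilde w\psi'$. Then every sampler obtained from the rule, with $\pi\propto\tilde w\psi$, is balanced.*

If the number of proposals is fixed, the caps add nothing to the hypothesis. It then says only that the rule is valid for each such $\psi'$.

## 3 Analysis

### 3.1 The Lower Bound

**Theorem 1** *For every balanced sampler and every $f\in L^2(\pi)$,*

$$
\Sigma(f)\ \ge\ \int \tilde f(x)^2\Big[\,2\max\Big\{\kappa w(x),\frac1{t(x)}\Big\}-1\Big]\pi(dx), \tag{4}
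$$

*with the conventions $1/0=\infty$ and $0\cdot\infty=0$.*

No ergodicity is assumed, and the weights may be unbounded. Keeping only the first term of the maximum gives the comparison with importance sampling.

**Corollary 1** *For every balanced sampler and every non-constant $f\in L^2(\pi)$,*

$$
V(f)\ \ge\ 2v(f)-\sigma_f^2/\kappa. \tag{5}
$$

*If $V(f)$ is finite, this says that $R(f)\ge2$, or equivalently that*

$$
V(f)\ \ge\ \frac{2\zeta(f)}{1+\zeta(f)}\,v(f).
$$

The proof rests on the function $\gamma=tw$, which is the density, with respect to $\psi$, of the places where the sampler spends its proposals. The stationary flow from $x$ to $y\ne x$ is at most $\gamma(x)\psi(dx)\psi(dy)$. If the chain is reversible, $\gamma(x)$ can be replaced by $\min\{\gamma(x),\gamma(y)\}$. This is Peskun's argument, with the spending density in place of the target density. The minimum is a positive semi-definite kernel, a fact that also underlies the bound of Deligiannidis and Lee. It follows that spending unevenly brings no gain.

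For a non-reversible chain the flow is not symmetric, and the Dirichlet form alone gives no lower bound on the variance. We use an inequality on each pool to construct a symmetric flow that controls the variance and obeys the same constraint.

### 3.2 Optimality of the SR

Let $0<\alpha\le1$ be a function with $\kappa w\alpha\le1$. At $x$, stay without drawing with probability $1-\alpha(x)$. Otherwise draw proposals until one is accepted, accepting $z$ with probability $\kappa w(z)\alpha(z)$. The transition kernel is

$$
K(x,dy)=\{1-\alpha(x)\}\delta_x(dy)+\alpha(x)\frac{\alpha(y)\pi(dy)}{\pi(\alpha)}. \tag{6}
$$

It is reversible. A search starts with stationary probability $\pi(\alpha)$ and has mean length $1/\{\kappa\pi(\alpha)\}$, so (2) holds with the given $\kappa$.

The choice $\alpha=1/(1+\kappa w)$ is the SR. The choice $\alpha=1/\max(1,\kappa w)$ is Gåsemyr's variant, which we denote by OSR. The following formula is known, and a short proof is included for completeness.

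**Lemma 1** *For the kernel (6) and $f\in L^2(\pi)$, $\ \Sigma(f)=\int\tilde f^2(2/\alpha-1)\,d\pi$.*

Comparing this with (4) gives the next result.

**Corollary 2** *Consider a balanced sampler, and the SR and OSR with the same $\kappa$. For every non-constant $f\in L^2(\pi)$:*

*(i) $\zeta(f)\ge\zeta_{SR}(f)-2$.*

*(ii) If $\kappa w\ge1$ $\pi$-almost everywhere, then $\zeta(f)\ge\zeta_{OSR}(f)$, and the OSR attains equality in (5).*

*(iii) If $t\le1$ $\pi$-almost everywhere, then $\zeta(f)\ge\zeta_{OSR}(f)$, whatever the weights.*

In case (ii) a single chain is best for all integrands, although its competitors may be tailored to $f$.

The constant in (i) cannot be reduced. Let $\pi=\psi$ be uniform on two points, and at each step draw until the other point appears. Then $\kappa=1/2$, $\zeta=0$ and $\zeta_{SR}=2$. Here $\zeta_{OSR}=1$, so the hypotheses of (ii) and (iii) cannot simply be omitted.

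## 4 Non-reversibility and Memory

### 4.1 Samplers Without Balance

Some condition such as balance is needed in Theorem 1. Dropping it can halve the constant, but no more.

**Theorem 2** *(i) For every sampler and every $f\in L^2(\pi)$, $\ V(f)\ge v(f)-\sigma_f^2/\kappa$.*

*(ii) For every $\delta>0$ there are a finite space, distributions $\pi$ and $\psi$, a sampler and a function $f$ with $R(f)<1+\delta$ and $\zeta(f)>1/\delta$.*

Part (i) is essentially the holding-time bound of Doucet *et al.* (2015), extended to non-reversible chains by Brown *et al.* (2026), together with the constraint on the flow. Part (ii) is proved in Section 5.2.

### 4.2 Internal States

The chain in Theorem 2(ii) is built for one integrand. We now ask whether any chain can improve the constant for all integrands.

We allow the sampler a finite memory at the same time. A *sampler with $r$ internal states* is a stationary Markov chain $Y_m=(X_m,I_m)$ on $\mathbb E\times\{1,\ldots,r\}$ whose stationary law $\bar\pi$ has first marginal $\pi$. It follows Algorithm 1, except that its decisions may also use $I_0$, and Step III also chooses $I_1$. Again $1/\kappa=E\tau\in(0,\infty)$, and $f$ depends on $X_m$ only.

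As in Nummelin (1984), we call the chain *ergodic of degree 2* if its kernel $K$ satisfies

$$
\sum_{k\ge1}\beta_k<\infty,\qquad \beta_k=\int\|K^k(y,\cdot)-\bar\pi\|\,\bar\pi(dy), \tag{7}
$$

where $\|\cdot\|$ is the total variation norm. Geometric ergodicity is sufficient.

**Theorem 3** *(i) Let $\psi$ have no atoms. Every sampler with $r$ internal states that is ergodic of degree 2 satisfies*

$$
\sup_f R(f)\ \ge\ 1+\frac1r,
$$

*where the supremum is over bounded non-constant $f$ with $v(f)<\infty$.*

*(ii) Suppose that $w$ is bounded and $\kappa w>r$ $\pi$-almost everywhere. Then there is a uniformly ergodic sampler with $r$ internal states and this value of $\kappa$ for which $R(f)=1+1/r$ for every non-constant $f\in L^2(\pi)$.*

With $r=1$, part (i) restores the constant 2 in the worst case, without any balance condition. The sampler in (ii) holds each accepted proposal for $r$ successive geometric periods.

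Aldous and Shepp (1987) proved that the Erlang distribution is the least variable waiting time with $r$ phases, and we adapt their quadratic variation argument. Theorem 3 adds that, in the worst case, memory has no better use than timing the repeats. This is so even though the sampler may carry information from one point to the next and use it to select proposals.

The gain from memory requires non-reversibility. If $Y_m$ is reversible, then (5) holds for every $f$ and every $r$; see the remark after the proof of Theorem 1.

## 5 Examples

### 5.1 The witch's hat example

We use the two-state reduction in Section 5.1 of Sahu and Zhigljavsky (2003). The spike has probability $s$ under $\psi$ and $p$ under $\pi$, with $0<s<p<1$, and $f$ is its indicator. Then

$$
v(f)=\frac{p^2(1-p)^2}{s(1-s)}.
$$

A two-state chain with stationary flow $J$ in each direction has $\Sigma(f)+\sigma_f^2=2p^2(1-p)^2/J$. Hence $R(f)=2s(1-s)/(\kappa J)$. Table 1 lists the resulting values. The slice sampler draws from each slice by rejection from $\psi$.

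| Sampler | $\kappa$ | $R(f)$ | $s=0.01,\ p=0.9$ |
|---|---|---|---|
| Slice | $s/p$ | $2p(1-s)/\{s(1-p)\}$ | 1782 |
| MHIS | $1$ | $2(1-s)/(1-p)$ | 19.8 |
| SR | $1$ | $2+2s(1-s)/\{p(1-p)\}$ | 2.22 |
| OSR | $1$ | $2(1-s)(1-p+s)/(1-p)$ | 2.178 |
| OSR | $\ge(1-s)/(1-p)$ | $2$ | 2 |

Table 1: Exact values of the loss (3) for the witch's hat example.

If $p\to1$ with $s=(1-p)^2$, the loss of the MHIS diverges, while that of the SR tends to the lower bound 2.

### 5.2 A cyclic example

Let $\mathbb E=\{0,1,\ldots,k\}$ with $k\ge2$, and set

$$
\psi_0=\epsilon,\quad \pi_0=\frac12,\qquad \psi_i=\frac{1-\epsilon}{k},\quad \pi_i=\frac1{2k}\quad(i\ge1).
$$

Let $f(0)=1$ and $f(i)=-1$ for $i\ge1$, so that $\pi(f)=0$. Fix $0<J<1/(2k)$. At state $i$, with probability $J/\pi_i$, draw proposals until $i+1$ (modulo $k+1$) appears and move there. Otherwise stay without drawing.

Every edge of the cycle carries flow $J$, so $\pi$ is invariant. We have

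$$
\frac1\kappa=J\Big(\frac1\epsilon+\frac{k^2}{1-\epsilon}\Big),\qquad v(f)=\frac1{4\epsilon(1-\epsilon)}.
$$

The equation $g-Kg=f$ is solved by taking $g(i)-g(i+1)=\pi_if(i)/J$. By (A.2) below,

$$
\Sigma(f)+\sigma_f^2=\frac1J\sum_i\pi_i^2=\frac{1+1/k}{4J}.
$$

Therefore

$$
R(f)=(1+1/k)(1-\epsilon+k^2\epsilon).
$$

Three states already break the bound (5), since $k=2$ and $\epsilon=0.01$ give $R(f)=1.545$. With $\epsilon=k^{-3}$ we have $R(f)\le(1+1/k)^2$, and $\zeta(f)\to\infty$ as $J\to0$. This proves Theorem 2(ii). In effect the chain uses the states $1,\ldots,k$ as an Erlang clock.

## 6 Discussion

Among balanced chains driven by independent proposals, the factor 2 in (1) is unavoidable, and the SR is within an additive 2 of the best autocorrelation time at its cost. A substantial further gain requires a better proposal, a flow that is not balanced, or more memory. Adaptation of the SR takes the first route. The importance Markov chain of Andral *et al.* (2024), which keeps a counter of repeats, takes the third.

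Our cost is the number of proposals drawn, and our samplers cannot return to a proposal discarded at an earlier step. One case within this model is not settled. A non-reversible rule with a data-dependent number of proposals may be valid for every proposal distribution and yet fail to be valid when capped. Proposition 1 does not cover such a rule. Theorems 2(i) and 3(i) apply to it under their hypotheses, but we do not know whether it must satisfy (5) for every $f$.

## Appendix: Theorem Proofs

Inner products and $L^2$ norms refer to the stationary law. We write $\Delta g$ for the increment of $g$ over one step.

The event $\{\tau\ge i\}$ is determined before $Z_i$ is drawn. Hence, for measurable $F\ge0$, we have Wald's identity

$$
E\sum_{i=1}^{\tau}F(X_0,Z_i)=\iint F(x,y)\,\gamma(x)\,\psi(dx)\psi(dy), \tag{A.1}
$$

where $\gamma=tw$ and $\psi(\gamma)=1/\kappa$.

If $f=g-Kg$ with $g\in L^2$, the sum of $f$ along the chain is a martingale plus a term bounded in $L^2$. So the limit defining $\Sigma(f)$ exists, and

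$$
\Sigma(f)+\|f\|_2^2=E(\Delta g)^2. \tag{A.2}
$$

The next lemma is a Cramér–Rao argument. It is a discrete-time relative of the variational principles for non-reversible chains (Gaudillière and Landim, 2014) and of the kinetic uncertainty relation (Di Terlizzi and Baiesi, 2019).

**Lemma A.1** *Let $X_m$ be a stationary Markov chain on any state space, $u$ a bounded function and $T$ a square integrable random variable. Suppose that*

$$
E\big[\{T+2u(X_0)\}\,\Delta\varphi\big]=0\quad\text{for all }\varphi\in L^2. \tag{A.3}
$$

*Then $\Sigma(f)+\sigma_f^2\ge4\langle u,\tilde f\rangle-ET^2$ for every $f\in L^2$.*

**Proof of Lemma A.1.** Conditioning on $(X_0,X_1)$ preserves (A.3) and does not increase $ET^2$. We may therefore take $T=T(X_0,X_1)$. Put

$$
a(x)=E(T\mid X_0=x),\qquad b=2u+a,\qquad D_m=T(X_m,X_{m+1})-a(X_m).
$$

The $D_m$ are martingale differences. By (A.3),

$$
E\{D_0\,\varphi(X_1)\}=E(D_0\,\Delta\varphi)=-E\{b(X_0)\,\Delta\varphi\}=\langle b,(I-K)\varphi\rangle.
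$$

Let $W=b(X_0)+\sum_{m=0}^{M-1}D_m$. For $1\le j\le M$,

$$
E\{W\tilde f(X_j)\}=\langle b,K^j\tilde f\rangle+\sum_{m=0}^{j-1}\langle b,(I-K)K^{j-m-1}\tilde f\rangle=\langle b,\tilde f\rangle.
$$

Also $EW^2=\|b\|_2^2+M(ET^2-\|a\|_2^2)$. Expanding $E\{\sum_j\tilde f(X_j)-W\}^2\ge0$ gives

$$
\frac1M\operatorname{Var}\sum_{j=1}^Mf(X_j)\ \ge\ 4\langle u,\tilde f\rangle-ET^2+2\langle a,\tilde f\rangle+\|a\|_2^2-\frac{\|b\|_2^2}{M}.
$$

Since $2\langle a,\tilde f\rangle+\|a\|_2^2\ge-\sigma_f^2$, the result follows. □

**Lemma A.2** *Let $k\ge2$ and $q_1\ge\cdots\ge q_k\ge0$, with $q_1\le q_2+\cdots+q_k$. For all real $u_1,\ldots,u_k$,*

$$
\sum_iq_i(u_1+u_2-2u_i)^2\ \le\ \sum_{i\ne j}\min(q_i,q_j)(u_i-u_j)^2,
$$

*where the second sum is over ordered pairs.*

**Proof of Lemma A.2.** The terms $i=1,2$ on the left add to $(q_1+q_2)(u_1-u_2)^2$. By the bound on $q_1$, the left side is at most

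$$
2q_2(u_1-u_2)^2+\sum_{i\ge3}q_i\big\{(u_1-u_2)^2+(u_1+u_2-2u_i)^2\big\}.
$$

By the parallelogram law this equals

$$
2q_2(u_1-u_2)^2+2\sum_{i\ge3}q_i\big\{(u_1-u_i)^2+(u_2-u_i)^2\big\}.
$$

These are the terms on the right whose pair contains the index 1 or 2. □

**Proof of Theorem 1.** Fix a bounded $u$ and a pool $C$ for which balance holds. For $x\in C$ put

$$
q_C(x)=Pr(X_0=x,\ X_1\ne X_0\mid C).
$$

The pairs $(C,X_0)$ and $(C,X_1)$ have the same law and coincide when $X_1=X_0$. Hence also

$$
q_C(x)=Pr(X_1=x,\ X_1\ne X_0\mid C).
$$

A move into $x$ starts at another point of the pool, so

$$
q_C(x)\le\sum_{y\in C\setminus\{x\}}q_C(y). \tag{A.4}
$$

List the pool as $x_1,x_2,\ldots$ in decreasing order of $q_C$, breaking ties by a fixed Borel ordering of $\mathbb E$. Let $S=u(x_1)+u(x_2)$, with $S=0$ if the pool has one point. Define

$$
T=\{S-2u(X_0)\}\,1(X_1\ne X_0).
$$

Since $\Delta\varphi=0$ when $X_1=X_0$, the left side of (A.3) equals $E(S\,\Delta\varphi)$. This is zero by balance, because $S$ is a bounded function of $C$. Thus Lemma A.1 applies.

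To bound $ET^2$, define a symmetric measure $\rho$ on $\mathbb E\times\mathbb E$ by

$$
\int F\,d\rho=E\sum_{x,y\in C,\ x\ne y}\min\{q_C(x),q_C(y)\}\,F(x,y).
$$

Conditioning on $C$, and using (A.4) and Lemma A.2, we obtain

$$
ET^2\le\int\{u(x)-u(y)\}^2\rho(dx,dy).
$$

For $F\ge0$ we may bound the minimum by $q_C(x)$, which gives

$$
\int F\,d\rho\ \le\ E\sum_{y\in C\setminus\{X_0\}}F(X_0,y)\ \le\ E\sum_{i=1}^\tau F(X_0,Z_i).
$$

By (A.1), $\rho$ has a density with respect to $\psi\otimes\psi$ that is at most $\gamma(x)$. By symmetry this density is at most $\min\{\gamma(x),\gamma(y)\}$. Now

$$
\iint\min\{\gamma(x),\gamma(y)\}\,u(x)u(y)\,\psi(dx)\psi(dy)=\int_0^\infty\Big(\int_{\gamma>\lambda}u\,d\psi\Big)^2d\lambda\ \ge0,
$$

and

$$
\int\min\{\gamma(x),\gamma(y)\}\,\psi(dy)\ \le\ \eta(x):=\min\{\gamma(x),1/\kappa\}.
$$

Expanding the square, we conclude that $ET^2\le2\psi(\eta u^2)$. Lemma A.1 now gives

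$$
\Sigma(f)+\sigma_f^2\ \ge\ \int(4uw\tilde f-2\eta u^2)\,d\psi.
$$

Take $u=\operatorname{sign}(\tilde f)\min(n,w|\tilde f|/\eta)$, with $0/0=0$. The integrand is non-negative and increases to $2w^2\tilde f^2/\eta$ as $n\to\infty$. Where $w>0$ we have $w/\eta=\max(\kappa w,1/t)$. Monotone convergence proves (4). □

*Remark.* Suppose that a chain $Y_m=(X_m,I_m)$ with internal states is reversible. Take $T=u(X_1)-u(X_0)$. Then $T+2u(X_0)$ is symmetric in $(Y_0,Y_1)$, so (A.3) holds for the chain $Y_m$. The law of $(X_0,X_1)$ off the diagonal is symmetric and, by (A.1), has density at most $\gamma(x)$. Using it as $\rho$ above gives (4) and (5).

**Proof of Proposition 1.** For bounded $\varphi$ and $n\ge1$ let

$$
H_n^\varphi(x_0,\ldots,x_n)=\tilde w(x_0)\,E\big\{\Delta\varphi\;1(\tau=n)\mid X_0=x_0,Z_1=x_1,\ldots,Z_n=x_n\big\}.
$$

The expectation is over $U$ alone. Subtracting the invariance identities for the caps $n$ and $n-1$ gives

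$$
\int H_n^\varphi\,d\psi'^{\otimes(n+1)}=0
$$

for every finitely supported $\psi'$. This is trivially true also when $\psi'(\tilde w)=0$.

Take $\psi'=\sum_{j=0}^np_j\delta_{x_j}$. The integral is a homogeneous polynomial in $p_0,\ldots,p_n$ that vanishes on the simplex, and so vanishes identically. The coefficient of $p_0p_1\cdots p_n$ is the sum of $H_n^\varphi$ over all permutations of $(x_0,\ldots,x_n)$. This sum is therefore zero, for every such tuple and every $\varphi$.

Let $C=\{X_0,Z_1,\ldots,Z_\tau\}$ and let $G$ be bounded and measurable. Up to the normalizing constant of $\tilde w$,

$$
E\big[\{G(C,X_1)-G(C,X_0)\}\,1(\tau=n)\big]
$$

is the $\psi^{\otimes(n+1)}$-integral of $H_n^\varphi(x_0,\ldots,x_n)$ with $\varphi=G(\{x_0,\ldots,x_n\},\cdot)$. Neither this $\varphi$ nor the product measure changes when the points are permuted, so the integral is zero. Summing over $n$ proves balance. □

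**Proof of Lemma 1.** An irreducible reversible chain satisfies the variational formula

$$
\Sigma(f)+\sigma_f^2=\sup_{u\in L^2(\pi)}\big\{4\langle u,\tilde f\rangle-E(\Delta u)^2\big\};
$$

see Caracciolo *et al.* (1990), or equation (5) of Deligiannidis and Lee (2018). For the kernel (6),

$$
E(\Delta u)^2=2\min_{c\in\mathbb R}\pi\{\alpha(u-c)^2\}.
$$

Adding a constant to $u$ does not change $\langle u,\tilde f\rangle$. The supremum is therefore that of $4\langle u,\tilde f\rangle-2\pi(\alpha u^2)$, which is $2\pi(\tilde f^2/\alpha)$. □

**Proof of Theorem 2 (i).** For bounded $u$, the variable $T=-2u(X_0)1(X_1\ne X_0)$ satisfies (A.3). By stationarity and (A.1),

$$
ET^2=4E\{u(X_1)^2\,1(X_1\ne X_0)\}\le4\psi(u^2)/\kappa.
$$

Apply Lemma A.1 with $u$ equal to truncations of $\kappa w\tilde f/2$. Monotone convergence gives $\Sigma(f)+\sigma_f^2\ge\kappa v(f)$. □

**Proof of Theorem 3 (i).** Extend the stationary chain to negative times. Let

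$$
H=\inf\{m\ge1:X_m\ne X_0\},\qquad N=\{X_{-1}\ne X_0\}.
$$

Since $\pi$ has no atoms, $Pr(X_k=X_0)\le\beta_k\to0$. So every visit to a point has a beginning and an end, almost surely. Decomposing according to the time at which the current visit began gives, for $\Psi\ge0$,

$$
E\,\Psi(Y_0,Y_1)=E\Big\{1_N\sum_{m=0}^{H-1}\Psi(Y_m,Y_{m+1})\Big\}. \tag{A.5}
$$

Let $h(y)=E(H\mid Y_0=y)$. During a visit the internal state is a finite Markov chain, so $h$ is finite $\bar\pi$-almost everywhere. Redefine $h=0$ where it is infinite. Then, almost everywhere,

$$
h(y)=1+E\{h(Y_1)\,1(X_1=X_0)\mid Y_0=y\}. \tag{A.6}
$$

Choose $L$ so large that

$$
B=\{x:\ w(x)\ge1/L,\ \max_i h(x,i)\le L\}
$$

has $\psi(B)>0$. As $\psi$ has no atoms, there are Rademacher functions $\varepsilon_n:B\to\{-1,1\}$, which have mean zero and are orthogonal under $\psi$. They satisfy $\int_B\ell\,\varepsilon_n\,d\psi\to0$ for every integrable $\ell$.

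Put $f_n=1_B\varepsilon_n/w$. These functions are bounded, with $\pi(f_n)=0$ and $v(f_n)=\psi(B)$. Their square $F=1_B/w^2$ does not depend on $n$. Define

$$
g_n(x,i)=f_n(x)h(x,i),\qquad e_n(y)=E\{g_n(Y_1)\,1(X_1\ne X_0)\mid Y_0=y\}.
$$

Both are bounded by $L^2$. By (A.6), $g_n-Kg_n=f_n-e_n$, and hence $\bar\pi(e_n)=0$.

We first show that $e_n$ is negligible. After a move, $X_1$ is one of the proposals, so its law given $Y_0=y$ is absolutely continuous with respect to $\psi$ on that event. Hence $e_n(y)\to0$, and so $\|e_n\|_2\to0$. Moreover

$$
|\langle e_n,K^ke_n\rangle|\le\min(\|e_n\|_2^2,\,L^4\beta_k).
$$

By (7) and dominated convergence, $M^{-1}\operatorname{Var}\sum_{m\le M}e_n(Y_m)$ tends to zero as $n\to\infty$, uniformly in $M$. Minkowski's inequality and (A.2) give

$$
\Sigma(f_n)+\sigma_{f_n}^2=E(\Delta g_n)^2+o(1).
$$

Next let $Q=E\{1_N\,F(X_0)h(Y_0)^2\}$. Separating moves from repeats,

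$$
E(\Delta g_n)^2=E\Big[F(X_0)\big\{h(Y_0)-h(Y_1)1(X_1=X_0)\big\}^2\Big]+Q-2\langle g_n,e_n\rangle. \tag{A.7}
$$

The last term tends to zero.

Apply (A.5) to the first term. The sum over a visit is $F(X_0)$ times the sum of squared increments of the sequence

$$
h(Y_0),\ h(Y_1),\ \ldots,\ h(Y_{H-1}),\ 0.
$$

This sequence takes at most $r$ non-zero values. Erasing its loops leaves at most $r$ of the increments, and these add to $-h(Y_0)$. Their squares therefore add to at least $h(Y_0)^2/r$. So the first term of (A.7) is at least $Q/r$.

Finally, apply (A.5) with $\Psi=1_B(X_0)/w(X_0)$. By the Markov property, the Cauchy–Schwarz inequality and (A.1),

$$
\psi(B)=E\Big\{1_N\,h(Y_0)\frac{1_B(X_0)}{w(X_0)}\Big\}\le\big\{Q\;Pr(N,\,X_0\in B)\big\}^{1/2}\le\big\{Q\,\psi(B)/\kappa\big\}^{1/2}.
$$

Thus $Q\ge\kappa\psi(B)=\kappa v(f_n)$, and $\liminf_nR(f_n)\ge1+1/r$. □

**Proof of Theorem 3 (ii).** At $(x,i)$, stay with probability $1-r/\{\kappa w(x)\}$. Otherwise go to $(x,i+1)$ if $i<r$. If $i=r$, draw proposals until one has $w(z)>0$ and go to $(z,1)$.

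The product of $\pi$ and the uniform law on $\{1,\ldots,r\}$ is invariant. A search starts with probability $\psi(w>0)/\kappa$ and has mean length $1/\psi(w>0)$, so $E\tau=1/\kappa$.

Since $w$ is bounded, the chain regenerates within $r$ steps with probability bounded away from zero. Tours of lengths $r$ and $r+1$ both have positive probability. Hence the chain is uniformly ergodic.

Let

$$
g(x,i)=\kappa w(x)\tilde f(x)\,\frac{r-i+1}{r},
$$

which belongs to $L^2(\bar\pi)$. Its mean at the start of a visit is zero, because $\psi(w\tilde f)=0$. It follows that $g-Kg=\tilde f$.

Visits begin at rate $\psi(dx)/\kappa$ on $\{w>0\}$. In each visit $g$ jumps by $\kappa w\tilde f$ on entry and returns to zero in $r$ equal increments. The last increment occurs together with the next entry jump, which is independent of it and has mean zero. By (A.2),

$$
\Sigma(f)+\sigma_f^2=\frac1\kappa\int(\kappa w\tilde f)^2\Big(1+\frac r{r^2}\Big)d\psi=\Big(1+\frac1r\Big)\kappa\,v(f).\qquad\square
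$$
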